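# The bias caused by discarded outliers in the Stahel-Donoho covariance estimator of smallest outlyingness

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Stahel-Donoho estimator of smallest outlyingness is the mean and covariance matrix of a fixed fraction of the data. An outlier that it discards still helps to decide which regular observations are kept. We study the resulting bias of the functional at the Gaussian model, for smooth univariate M-estimators and contamination fractions $\epsilon$ below a threshold that does not depend on the dimension $p$. The maximum shape bias due to discarded outliers is bounded in $p$, and we find its exact limit as $p\to\infty$. This limit is of order $\sqrt\epsilon$, although the influence function is bounded. For large $p$, the implosion bias over all contaminations is also of order $\sqrt\epsilon$. Arbitrarily distant outliers suffice for both effects.

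*Key words:* Covariance estimation, maximum bias, projection depth, high dimension, principal components.

## 1 Introduction

The Minimum Covariance Determinant (MCD) estimator (Rousseeuw, 1984) uses a subset of the data of fixed size. The classical Stahel-Donoho estimator $SD_{wo}$ (Stahel, 1981; Donoho, 1982) weights the observations by their outlyingness. Hubert et al. (2005) joined the two ideas in the first stage of ROBPCA, by keeping the fraction $1-\alpha$ of the data with smallest outlyingness. Debruyne and Hubert (2009) called this estimator $SD_{so}$, derived its influence function, and found it more efficient than the MCD in their comparisons. They did not treat its maximum bias, and they suggested that in high dimension the retained points resemble a random subset. Zhang et al. (2023) showed that the subsets of $SD_{so}$ and the MCD agree asymptotically at uncontaminated elliptical distributions of fixed dimension.

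In one respect the two estimators differ. The MCD judges a subset by its own points, whereas outlyingness is computed from all points. So suppose that $SD_{so}$ succeeds in discarding every outlier. How much bias can these outliers still cause?

Earlier results do not answer this question. Zuo (2006) obtained influence functions and breakdown values of means trimmed by outlyingness. Zuo and Cui (2005) derived the maximum bias of smoothly weighted scatter estimators under point mass contamination. Xu et al. (2010) noted that in high dimension harmful outliers may be less outlying than regular points, but this concerns outliers that are retained. Depersin and Lecué (2021) compared outlyingness with Mahalanobis distance, with a relative error of order $\epsilon$. Regular points lie in a shell of radius $\sqrt p$ and bounded width, so such a comparison gives a bias bound of order $\epsilon\sqrt p$.

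We show that, at the Gaussian model and for small $\epsilon$, the maximum shape bias converges as $p\to\infty$ to an explicit function of order $\sqrt\epsilon$. Square root laws are familiar for regression estimators with unbounded influence (Yohai and Zamar, 1997). Here the influence function is bounded, and the law emerges as the dimension grows. The limit is approached with very distant outliers, which leave the shape of the MCD unchanged and have a vanishing effect on $SD_{wo}$ with Gaussian weights.

Section 2 fixes the notation and assumptions. The main results are in Section 3. Section 4 compares them with other estimators, and Section 5 applies them to ROBPCA. Proofs are collected in the appendix.

## 2 Definitions

### 2.1 Univariate location and scale

Let $Z$ be standard normal, with density $\phi$ and distribution function $\Phi$. The location and scale $(m,s)$ of a random variable $Y$ solve
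$$E\psi\Big(\frac{Y-m}{s}\Big)=0,\qquad E\rho\Big(\frac{Y-m}{s}\Big)=K,\tag{1}$$
where $0<K<1$. We assume the following.

- $\psi$ is odd and bounded, with $\psi(y)>0$ for $y>0$.
- $\rho$ is even and non-decreasing on $[0,\infty)$, with $\rho(0)=0$, $\rho''(0)>0$ and $\rho(\infty)=1$.
- Each $f\in\{\psi,\rho\}$ is twice continuously differentiable, with $yf'(y)$ and $y^2f''(y)$ bounded.

Let $s_0$ solve $E\rho(Z/s_0)=K$. At a slightly contaminated standard normal distribution, (1) has exactly one solution near $(0,s_0)$ (Lemma 1), and we always mean that solution.

For $0\le\pi\le1$, define $\sigma(\pi)$ by
$$(1-\epsilon)E\rho(Z/\sigma(\pi))+\epsilon(1-\pi)=K.$$
This is the scale when a fraction $\pi$ of the contamination is at zero and the rest is placed symmetrically at infinity. Put
$$s_-=\sigma(1),\qquad s_+=\sigma(0),\qquad \Delta=\big(E[\rho'(Z/s_0)Z/s_0]\big)^{-1}.$$
Implicit differentiation gives $(\log\sigma)'=-\Delta\epsilon(1+O(\epsilon))$, so that
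$$s_+^2/\sigma(\pi)^2=1+2\Delta\epsilon\pi\,(1+O(\epsilon)).\tag{2}$$

### 2.2 Location and scatter functionals

Fix $0<\alpha\le1/2$. By affine equivariance we take $X\sim F=\mathcal N_p(0,I)$, with $p\ge2$. For a distribution $H$, put $F_H=(1-\epsilon)F+\epsilon H$. For a unit vector $u$, let $m(u)$ and $s(u)$ be the location and scale of the projection of $F_H$ on $u$. The outlyingness is
$$r(x)=\max_{\|u\|=1}\frac{|u^tx-m(u)|}{s(u)}.$$
Let $t$ be its $(1-\alpha)$ quantile under $F_H$, and let $A=\{x:r(x)\le t\}$.

Then $T_{so}(F_H)$ is the mean of $F_H$ conditioned on $A$, and $V_{so}(F_H)$ is $c_\alpha$ times the corresponding covariance matrix. The factor $c_\alpha$ makes $V_{so}(F)=I$. If $H$ has mass on the boundary of $A$, the excess over $1-\alpha$ is removed from the boundary in any way.

### 2.3 Measures of bias

We say that $H$ is *discarded* if $H(A)=0$. In that case
$$F(A)=\gamma:=\frac{1-\alpha}{1-\epsilon},$$
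and we write $z_\gamma=\Phi^{-1}(\gamma)$.

The shape of a scatter matrix $V$ is $S=pV/\mathrm{tr}(V)$. Its *shape bias* is $\|S-I\|_F/\sqrt2$, where $\|\cdot\|_F$ is the Frobenius norm. This is the information standardized norm behind the gross error sensitivity in Debruyne and Hubert (2009). Let $b(H)$ be the shape bias of $V_{so}(F_H)$, and put
$$B_p(\epsilon)=\sup\{b(H):H\text{ is discarded}\}.$$
The *implosion bias* is $1-\inf_H\lambda_{\min}(V_{so}(F_H))$, with $H$ unrestricted.

Throughout, $c$, $C$ and $\epsilon_0$ are positive constants that depend on $\alpha,\psi,\rho,K$, but not on $p$, $\epsilon$ or $H$. The values of $c$ and $C$ may change between occurrences.

## 3 The maximum bias of $SD_{so}$

The first result holds in every dimension.

**Theorem 1** *Let $0<\epsilon\le\epsilon_0$ and $p\ge2$.*

*(a) If $H$ is discarded, then*
$$\|T_{so}(F_H)\|\le C\epsilon,\qquad b(H)\le C\min(\epsilon\sqrt p,\sqrt\epsilon).$$

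*(b) For every $H$, $\lambda_{\min}(V_{so}(F_H))\ge1-C\sqrt\epsilon$.*

Thus discarded outliers move the location by at most a multiple of $\epsilon$. For shape, the square root cannot be removed.

**Theorem 2** *For $0<\epsilon\le\epsilon_0$,*
$$\lim_{p\to\infty}B_p(\epsilon)=\frac{\phi(z_\gamma)}{\gamma}\sqrt{1-\frac{s_-^2}{s_+^2}}.\tag{3}$$
*The limit is the same if, in each dimension, $H$ must be supported outside a prescribed ball.*

By (2), the limit equals
$$\frac{\phi(\Phi^{-1}(1-\alpha))}{1-\alpha}\sqrt{2\Delta\epsilon}\;(1+O(\epsilon)).$$
Debruyne and Hubert use $\psi(y)=y/(1+y^2)$, $\rho(y)=y^2/(1+y^2)$ and $K=1/2$. Then $s_0\approx0.612$ and $\Delta=2/(1-s_0^2)\approx3.20$. The leading term is about $1.07\sqrt\epsilon$ for $\alpha=0.25$ and $2.02\sqrt\epsilon$ for $\alpha=0.5$. Their influence function gives no warning of this, since its shape component tends to zero at infinity.

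An asymptotically least favourable contamination is easy to describe. It consists of gross errors confined to slightly fewer than $(1-s_-^2/s_+^2)p$ of the variables. A direction involving these variables has scale close to $s_+$, whereas a direction avoiding them has scale $s_-$. The outlyingness of nearly every regular point is then computed from the other variables alone, so only those are trimmed.

This contamination spreads the bias thinly over many eigenvalues. A different one produces a bias of the same order in a single eigenvalue.

**Theorem 3** *Let $0<\epsilon\le\epsilon_0$ and $p\ge p_0(\epsilon)$. There is a discarded $H$, with finite support outside any prescribed ball, such that*
$$\lambda_{\min}(V_{so}(F_H))\le1-c\sqrt\epsilon.$$
*Hence the implosion bias lies between $c\sqrt\epsilon$ and $C\sqrt\epsilon$.*

**Remark** For the median and the median absolute deviation (MAD), define $\sigma$ with $\rho(y)=\mathbf 1(|y|>1)$ and $K=1/2$. Then (2) holds with $\Delta=1/(2s_0\phi(s_0))\approx2.33$. Theorems 1 and 3 remain valid. In place of Theorem 2 we obtain a slightly weaker statement: all limit points of $B_p(\epsilon)$ lie between the right side of (3) and $1+C\sqrt\epsilon$ times that value.

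## 4 Comparison with the MCD and with weighted estimators

Consider Gaussian weights proportional to $\phi(D(x)/c_p)$, where $c_p^2$ is the $0.9$ quantile of $\chi^2_p$ (Gervini, 2002). Taking $D=r$ gives $SD_{wo}$. Taking for $D$ the Mahalanobis distance based on $(T_{so},V_{so})$ gives the one step reweighted $SD_{so}$. Part (a) below is an easy consequence of known properties of the MCD.

**Proposition 1** *Let $0<\epsilon\le\epsilon_0$ and $p\ge2$. There is a ball such that, for every $H$ supported outside it:*

*(a) the MCD with the same $\alpha$ has shape bias zero;*

*(b) with Gaussian weights, $SD_{wo}$ and the reweighted $SD_{so}$ have shape bias at most $C/\sqrt p$.*

The persistent bias from distant outliers therefore comes from combining outlyingness with a sharp cut. Part (b) also gives a reason for smooth reweighting that is separate from efficiency.

## 5 Consequences for ROBPCA

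We use the ROBPCA functional of Debruyne and Hubert (2009, Section 5). It projects on the first $k$ eigenvectors of $V_{so}$ and applies the MCD in that subspace.

In this section $F=\mathcal N_p(0,\Sigma)$, with $\Sigma=\mathrm{diag}(\lambda_1,\dots,\lambda_p)$, $\lambda_1\ge\dots\ge\lambda_p>0$ and $\lambda_k>\lambda_{k+1}$. Let $\vartheta(H)$ be the largest principal angle between the subspace found at $F_H$ and the true one.

**Theorem 4** *Let $0<\epsilon\le\epsilon_0$.*

*(a) If $H$ is discarded, then $\sin\vartheta(H)\le C\sqrt\epsilon\,\lambda_1/(\lambda_k-\lambda_{k+1})$.*

*(b) Suppose that $p\ge p_0(\epsilon)$, $k\le p/2$ and $\lambda_k\le(1+c\sqrt\epsilon)\lambda_{k+1}$. Then there are discarded $H$, supported outside any prescribed ball, with $\vartheta(H)$ arbitrarily close to a right angle.*

A component separated from the next by a relative gap of order $\sqrt\epsilon$ can thus be lost even though every outlier is removed. The MCD step works inside the selected subspace and cannot restore it.

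## 6 Conclusion

At the Gaussian model and for small $\epsilon$, discarded outliers can give $SD_{so}$ a shape bias of order $\sqrt\epsilon$ in high dimension, and no more. We found the exact limiting curve and the order of the implosion bias. A smooth reweighting step reduces the effect of sufficiently distant outliers to $O(p^{-1/2})$.

All results concern functionals that use every projection direction. We have not made $\epsilon_0$ or $p_0(\epsilon)$ explicit, and we do not claim (3) for larger $\epsilon$. The best constant in Theorem 3 remains open.

## 7 Appendix

We take $\epsilon_0\le\alpha/2$ and decrease it when needed. The symbol $o(1)$ refers to $p\to\infty$ with $\epsilon$ fixed, uniformly in $H$. We write $a\asymp a'$ for $ca'\le a\le Ca'$.

### Preliminaries

**Lemma 1** *Let $J$ be a distribution on the line, and put $D(J)=\int\min(y^2,1)\,dJ(y)$. At $(1-\epsilon)\Phi+\epsilon J$, equations (1) have a unique solution in a fixed neighbourhood of $(0,s_0)$, and:*

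*(a) the solution is weakly continuous in $J$, with $|m|\le C\epsilon$ and $s_-\le s\le s_-+C\epsilon$, and $s\le s_+$ whenever $m=0$;*

*(b) $s-s_-\asymp\epsilon D(J)$.*

*Proof.* At $\epsilon=0$ the Jacobian of (1) at $(0,s_0)$ is diagonal and invertible. Near that point, contamination changes the equations and their first derivatives by $O(\epsilon)$, uniformly in $J$. The implicit function theorem gives local existence and uniqueness, with $|m|+|s-s_0|\le C\epsilon$. Weak continuity follows from uniqueness, as the integrands are bounded and continuous. If $m=0$, then $\rho\le1$ gives $s\le s_+$.

Write $D=D(J)$. Since $|\psi(y)|\le C\min(|y|,1)$, the first equation gives $c|m|\le C\epsilon(\sqrt D+|m|)$. Hence $m^2\le C\epsilon^2D$. The second equation can be written as
$$E\rho\Big(\frac Z{s_-}\Big)-E\rho\Big(\frac Zs\Big)=\Big[E\rho\Big(\frac{Z-m}s\Big)-E\rho\Big(\frac Zs\Big)\Big]+\frac{\epsilon}{1-\epsilon}\int\rho\Big(\frac{y-m}s\Big)dJ(y).$$
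The bracket is $O(m^2)$ by symmetry. Since $\rho(y)\asymp\min(y^2,1)$, the integral lies between $cD-Cm^2$ and $C(D+m^2)$. The right side is therefore $\asymp\epsilon D$. This proves (b) and the remaining bounds in (a). $\square$

*The retained region.* We have $m(-u)=-m(u)$ and $s(-u)=s(u)$. Thus
$$A=\{x:u^tx\le h(u)\text{ for all unit }u\},\qquad h(u)=m(u)+ts(u).$$
Level sets of $r$ are $F$-null, so
$$\frac{1-\alpha-\epsilon}{1-\epsilon}\le F(A)\le\gamma.$$
The set $A$ lies in the centred ball of radius $\max h$, so $\max h\ge c\sqrt p$. Lemma 1 then gives $t\ge c\sqrt p$ and $\min h>0$. Since $A$ contains the ball of radius $\min h$, we also have $\min h\le C\sqrt p$. Therefore
$$t\asymp\sqrt p,\qquad h\asymp\sqrt p,\qquad \max h\le(1+C\epsilon)\min h.\tag{4}$$
In particular, every $H$ supported outside the ball of radius $C\sqrt p$ is discarded.

Following Zuo (2006), we describe $A$ by its radius $R(\theta)$ in direction $\theta$. From now on $\theta$ is uniform on the unit sphere. The function $1/R(\theta)=\max_u u^t\theta/h(u)$ is Lipschitz. For almost every $\theta$ the maximizer $u=u(\theta)$ is unique. It is the outer normal of $A$, and $R\,u^t\theta=h(u)$.

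Put $\tau=u/(u^t\theta)-\theta$, which is orthogonal to $\theta$. The spherical gradient satisfies
$$\nabla R=-R\tau,\qquad\|\tau\|^2=R^2/h(u)^2-1\le C\epsilon.\tag{5}$$
The Poincaré inequality $\mathrm{Var}f\le E\|\nabla f\|^2/(p-1)$ gives $\mathrm{Var}R\le C\epsilon$.

Let $G_k$ and $g_k$ be the distribution function and density of $\chi_k$. These densities are uniformly bounded. In polar coordinates, $F(A)=EG_p(R)$ and
$$\nu:=\int_Ax\,dF=E\|X\|\;E[G_{p+1}(R)\theta],\qquad\Omega:=\int_Axx^t\,dF=pE[G_{p+2}(R)\theta\theta^t].$$
Put $\omega=\mathrm{tr}(\Omega)/p$.

Let $e$ be a unit vector and $M$ a symmetric matrix of trace zero. Then $e^t\theta$ and $\theta^tM\theta$ are eigenfunctions of the negative spherical Laplacian, with eigenvalues $p-1$ and $2p$. Integration by parts and (5) give
$$e^t\nu=-\frac p{p-1}E[g_{p+2}(R)\,\tau^te],\qquad\mathrm{tr}(M\Omega)=-E[Rg_{p+2}(R)\,\tau^tM\theta].\tag{6}$$

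Finally put $G=G_p(R)$ and $U=\phi(\Phi^{-1}(G))$. Note that $\mathrm{Var}\,G\le C\epsilon$. The density of $\sqrt2(\chi_k-\sqrt k)$ converges uniformly to $\phi$. Together with (4), this gives, uniformly in $\theta$,
$$G_{p+2}(R)=G+o(1),\qquad \frac{g_{p+2}(R)}{\sqrt2}=U+o(1),\qquad\frac{Rg_{p+2}(R)}{\sqrt{2p}}=U+o(1).\tag{7}$$
In particular $\omega=F(A)+o(1)$. Taking $A$ to be the ball of measure $1-\alpha$ shows that $c_\alpha\to1$.

*Distant contamination.* For a norm $N$, let $V(N)=c_\alpha E[XX^t\mid N(X)\le t]$, where $t$ is the $\gamma$ quantile of $N(X)$. By dominated convergence, $V(N)$ is continuous under pointwise convergence of norms.

Let $Y$ be symmetric, with compact support not containing zero, and put $\pi(u)=P(u^tY=0)$. Let $H_L$ be the law of $LY$. For large $L$ it is discarded. Moreover $m(u)=0$, and $s(u)$ increases to $\sigma(\pi(u))$ as $L\to\infty$. Maxima of a decreasing family of continuous functions on a compact set converge to the maximum of the limit. So the outlyingness converges to the norm
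$$N_Y(x)=\max_{\|u\|=1}\frac{|u^tx|}{\sigma(\pi(u))},\tag{8}$$
and $V_{so}(F_{H_L})\to V(N_Y)$.

### Proof of Theorem 1

We have $h(-u)/h(u)=1+O(\epsilon/\sqrt p)$, and hence $|R(\theta)-R(-\theta)|\le C\epsilon$. Averaging the polar formula for $\nu$ over $\pm\theta$ gives
$$|e^t\nu|\le C\epsilon\sqrt p\,E|e^t\theta|\le C\epsilon.$$

Let $M$ have trace zero and $\|M\|_F=1$. Since $E\|M\theta\|^2=1/p$, formulas (4)–(6) give $|\mathrm{tr}(M\Omega)|\le C\sqrt\epsilon$. Also, $\mathrm{tr}(M\Omega)$ is the covariance of $G_{p+2}(R)$ and $p\theta^tM\theta$. The first variable ranges over an interval of length at most $C\epsilon\sqrt p$, and the second has variance at most 2. Thus
$$\|\nu\|\le C\epsilon,\qquad\|\Omega-\omega I\|_F\le C\min(\epsilon\sqrt p,\sqrt\epsilon).\tag{9}$$

Let $q_\alpha\le Cp$ be the $(1-\alpha)$ quantile of $\chi_p^2$. Among all sets, the ball $\{\|x\|^2\le q_\alpha\}$ minimizes the $F$-integral of $\|x\|^2-q_\alpha$. Therefore
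$$\omega\ge\frac{1-\alpha}{c_\alpha}+\frac{q_\alpha}p\big(F(A)-1+\alpha\big)\ge\frac{1-\alpha}{c_\alpha}-C\epsilon.\tag{10}$$

If $H$ is discarded, then $T_{so}=\nu/\gamma$ and $V_{so}=(c_\alpha/\gamma)(\Omega-\nu\nu^t/\gamma)$. So (9) and (10) prove (a).

For general $H$, drop the positive semidefinite contribution of $H$ and minimize over the centre. This gives
$$V_{so}\succeq\frac{c_\alpha(1-\epsilon)}{1-\alpha}\Big(\Omega-\frac{\nu\nu^t}{F(A)}\Big),$$
and (b) follows from (9) and (10). $\square$

### Proof of Theorem 2

Put $\beta^2=s_+^2/s_-^2-1$, so that $\beta\asymp\sqrt\epsilon$. We must show that
$$\gamma B_p(\epsilon)\to\frac{\beta\,\phi(z_\gamma)}{\sqrt{1+\beta^2}}.$$

*Lower bound.* Fix $0<\eta<1-s_-^2/s_+^2$, and put $d=\lfloor\eta p\rfloor$ and $k=p-d$. Let $Y$ be uniform on the unit sphere of the first $d$ coordinates. Write $\bar x$ for the last $k$ coordinates of $x$. Then (8) becomes
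$$N_Y(x)=\max(\|x\|/s_+,\ \|\bar x\|/s_-).$$
Under $F$ the second term is the larger one, except with probability exponentially small in $p$. Up to a set of exponentially small measure, the retained region is therefore a cylinder $\{\|\bar x\|\le y\}$ with $G_k(y)\to\gamma$. Up to $o(1)$ in Frobenius norm,
$$\Omega=\mathrm{diag}\big(G_k(y)I_d,\ G_{k+2}(y)I_k\big).$$
Now
$$G_k(y)-G_{k+2}(y)=\frac{yg_k(y)}k=\frac{\sqrt2\,\phi(z_\gamma)+o(1)}{\sqrt k}.$$
Multiplying by $\sqrt{dk/p}$ shows that $\|\Omega-\omega I\|_F\to\sqrt{2\eta}\,\phi(z_\gamma)$. So the shape bias of $V(N_Y)$ tends to $\sqrt\eta\,\phi(z_\gamma)/\gamma$. Letting $\eta$ increase to $1-s_-^2/s_+^2$ proves the lower bound, with arbitrarily distant contamination.

The upper bound needs a sharper form of (5). It says that the normal of $A$ can reach its largest tilt only by avoiding any given subspace of small dimension.

**Lemma 2** *There is $\kappa>0$, independent of $p$ and $\epsilon$, with the following property. For every $H$ and every orthogonal projection $P$ of rank at most $\sqrt p+1$,*
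$$\|\tau\|^2+2\kappa\|P\tau\|^2\le\beta^2+o(1)$$
*outside a set of $\theta$ of probability $o(1)$. Both $o(1)$ terms are uniform in $H$ and $P$.*

*Proof.* We use Lévy's inequality: if $f$ is 1-Lipschitz on the sphere, it deviates from its median by more than $\delta$ with probability at most $2e^{-cp\delta^2}$ (Ledoux, 2001). Take $\delta=p^{-1/8}$.

Since $m$ is odd, both $\{m\ge0\}$ and $\{m\le0\}$ have probability at least $1/2$. With probability $1-o(1)$, the point $\theta$ is within geodesic distance $\delta$ of both sets. By continuity it is then within $\delta$ of some $u_*$ with $m(u_*)=0$. Hence $R\cos\delta\le h(u_*)\le ts_+$. By (4) and (5), with $u=u(\theta)$,
$$\|\tau\|^2\le\frac{s_+^2}{s(u)^2}-1+o(1)\le\beta^2-c\,(s(u)-s_-)+o(1).\tag{11}$$

Next, partition the sphere into at most $(C/\delta)^{\sqrt p+2}$ cells, on each of which $w\mapsto Pw$ and $w\mapsto s(w)$ vary by at most $\delta$. For a cell $\mathcal C$, the function $f_{\mathcal C}(\theta)=\sup_{w\in\mathcal C}w^t\theta$ is 1-Lipschitz. A union bound shows that, with probability $1-o(1)$,
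$$|f_{\mathcal C}(\theta)-f_{\mathcal C}(-\theta)|\le2\delta\quad\text{for all cells }\mathcal C.$$
The cell of $u$ then contains a vector $u'$ with $-(u')^t\theta\ge u^t\theta-3\delta$. The vector $v=(u-u')/2$ satisfies
$$v^t\theta\ge u^t\theta-2\delta\ge\tfrac12,\qquad\|v\|^2=1-\tfrac14\|u+u'\|^2\le1-\|Pu\|^2+o(1).$$
Put $\hat v=v/\|v\|$. Since $R\theta\in A$, we have $h(\hat v)\ge(h(u)-2\delta R)/\|v\|$. Division by $t$ gives
$$s(\hat v)\ge s_-\big(1+\tfrac12\|Pu\|^2\big)-o(1).$$

On the other hand, $|\hat v^tx|\le|u^tx|+|(u')^tx|$ for all $x$. Writing $H^u$ for the projection of $H$ on $u$, we get $D(H^{\hat v})\le2D(H^u)+2D(H^{u'})$. Lemma 1(b) and $s(u')\le s(u)+\delta$ now give
$$s(\hat v)-s_-\le C(s(u)-s_-)+o(1).$$
Thus $s(u)-s_-\ge c\|Pu\|^2-o(1)$. Insert this in (11), and use $\|P\tau\|\le2\|Pu\|+\|P\theta\|$ and $E\|P\theta\|^2\to0$. $\square$

*Upper bound.* Take any sequence of discarded $H$, one in each dimension. Choose a symmetric $M$ of trace zero, with $\|M\|_F=1$ and $\mathrm{tr}(MS)=\|S-I\|_F$. Write $\nu=\|\nu\|e$ with $e$ a unit vector, and put
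$$\xi=\sqrt p\,\theta,\qquad Q=\xi^tM\xi/\sqrt2,\qquad a=E[GQ].$$
From the polar formulas, (6), (7) and the Cauchy-Schwarz inequality (with $U\le1/2$),
$$\gamma b(H)\le a+C\|\nu\|^2+o(1),\tag{12}$$
$$a=-E[U\tau^tM\xi]+o(1),\qquad\|\nu\|^2\le E[U(\tau^te)^2]+o(1).\tag{13}$$

Let $P$ project on the eigenvectors of the $\lfloor\sqrt p\rfloor$ eigenvalues of $M$ that are largest in absolute value. Put $w=\|MP\|_F$. By passing to subsequences, we may assume that $w$ converges. The remaining eigenvalues tend to zero uniformly, so $\|M(I-P)\xi\|^2-(1-w^2)\to0$ in $L^1$. Define
$$W=\Big(1-w^2+\frac{\|MP\xi\|^2}{1+\kappa}\Big)^{1/2}.$$
By the Cauchy-Schwarz inequality, up to $o(1)$ in $L^1$,
$$|\tau^tM\xi|\le\big(\|\tau\|^2+\kappa\|P\tau\|^2\big)^{1/2}\,W.$$
Apply Lemma 2 to the projection on the span of $e$ and the range of $P$. With probability $1-o(1)$, the first factor is at most $\beta-\kappa(\tau^te)^2/(2\beta)+o(1)$. The exceptional set contributes $o(1)$, because $\tau$ is bounded and $EW^2\le1$. Hence
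$$a\le\beta E[UW]-\frac\kappa{2\beta}E[UW(\tau^te)^2]+o(1).\tag{14}$$
We distinguish two cases, using a constant $w_0\le1/2$ that is chosen in the first case and does not depend on $\epsilon$.

*Case 1: $w\le w_0$.* We claim that
$$E[UW]+\beta a\le\sqrt{1+\beta^2}\,\phi(z_\gamma)+o(1).\tag{15}$$
This is a variant, for quadratic forms, of the reverse Bobkov inequality (see Barthe et al., 2001).

Let $Z$ be independent of $\theta$. For any $y$, integrating only over $\{Z>-\Phi^{-1}(G)\}$ shows that $E_Z(y+WZ)_+\ge Gy+UW$. Take $y=\mu+\beta Q$, with $\mu=z_\gamma\sqrt{1+\beta^2}$. Then
$$\mu\gamma+\beta a+E[UW]\le E(\mu+\beta Q+WZ)_+.\tag{16}$$

On the right we may replace $\xi$ by $X$, at a cost $o(1)$. Then $Q=Q_1+Q_2$, where $Q_1$ and $Q_2$ are the independent centred quadratic forms in $PX$ and $(I-P)X$. By the central limit theorem and uniform integrability, $Q_2$ may be replaced by a normal variable of variance $1-w^2$. So the right side of (16) equals $Ef(Y_1)+o(1)$, where
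$$f(y)=E\Big(\mu+y+\sqrt{(1+\beta^2)(1-w^2)}\,Z\Big)_+,\qquad Y_1=\beta Q_1+\frac{\|MPX\|}{\sqrt{1+\kappa}}\,Z',$$
and $Z'$ is another independent standard normal variable.

We have $f''(0)\ge c$ and $|f'''|\le C$. Moreover
$$EY_1=0,\qquad EY_1^2=w^2\Big(1+\beta^2-\frac\kappa{1+\kappa}\Big),\qquad E|Y_1|^3\le Cw^3.$$
The last bound follows from $EQ_1^4\le15w^4$ and $E\|MPX\|^4\le3w^4$.

Let $Y_0\sim\mathcal N(0,w^2(1+\beta^2))$. Taylor's formula gives
$$Ef(Y_1)-Ef(Y_0)\le-cw^2+Cw^3.$$
Choose $w_0$ so that this is non-positive for $w\le w_0$. Since
$$Ef(Y_0)=E\big(\mu+\sqrt{1+\beta^2}\,Z\big)_+=\mu\gamma+\sqrt{1+\beta^2}\,\phi(z_\gamma),$$
the claim (15) follows.

In this case $W\ge1/2$, so (13)–(15) give
$$(1+\beta^2)a\le\beta\sqrt{1+\beta^2}\,\phi(z_\gamma)-\frac\kappa{4\beta}\|\nu\|^2+o(1).$$
For small $\epsilon_0$, the negative term absorbs $C\|\nu\|^2$ in (12). This is the required bound.

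*Case 2: $w>w_0$.* Now $EW^2\le1-\kappa w_0^2/(1+\kappa)$. The function $(\phi\circ\Phi^{-1})^2$ is Lipschitz, $EG=\gamma$ and $\mathrm{Var}\,G\le C\epsilon$. Hence $EU^2\le\phi(z_\gamma)^2+C\sqrt\epsilon$. By (9), (12) and (14),
$$\gamma b(H)\le\beta\big(\phi(z_\gamma)+C\sqrt\epsilon\big)\Big(1-\frac{\kappa w_0^2}{1+\kappa}\Big)^{1/2}+C\epsilon^2+o(1).$$
For small $\epsilon_0$ this is below the required bound. $\square$

### Proof of Theorem 3

*The contamination.* Put $d=\lceil100\Delta\epsilon p\rceil$, $\zeta=10/\sqrt d$ and $\eta=1/10$. For small $\epsilon_0$ and large $p$ we have $2d+1\le p/2$. Label $2d+1$ of the coordinate vectors $e_0,e_1,\dots,e_d,e_1',\dots,e_d'$, and call the other coordinates *idle*.

For $\delta>0$, let $Y$ be uniform on the $4d$ points
$$\pm\big(e_j\pm(\zeta e_0-\delta e_j')\big),\qquad j=1,\dots,d.$$
Orthogonality of a vector $v$ to these points is expressed by the $2d$ equations $v_j=\pm(\zeta v_0-\delta v_j')$. For a set $\mathcal E$ of these equations, let $P_{\mathcal E}$ project on its solution space. By (8),
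$$N_Y(x)=\max_{\mathcal E}\frac{\|P_{\mathcal E}x\|}{\sigma(|\mathcal E|/(2d))}.\tag{17}$$

As $\delta\to0$, each solution space converges to a space $W_{\mathcal E}$ of one of two types.

- If no index occurs twice in $\mathcal E$, then $W_{\mathcal E}$ is given by the corresponding equations $v_j=\pm\zeta v_0$.
- Otherwise $W_{\mathcal E}$ is given by three conditions: $v_0=0$; $v_j=0$ for every index that occurs; and $v_j'$ takes a common value $y$ over the indices that occur twice.

To see the second limit, use $y$ as a free parameter. Then $v_0=\delta y/\zeta$, and $v_j=\pm\delta(y-v_j')$ for the indices that occur once.

Let $N$ be the norm (17) formed with the limiting spaces. Then $V(N)$ is a limit of matrices $V_{so}(F_H)$, with $H$ as in the theorem. The norm $N$ is invariant under a sign change of $x_0$ and under orthogonal transformations of the idle coordinates. So $e_0$ and all idle coordinate vectors are eigenvectors of $V(N)$, the latter with a common eigenvalue.

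*The maximizing direction.* Let $x$ be $X$ with its coordinate $X_0$ replaced by zero. Let $\mathcal E^*$ attain the maximum defining $N(x)$, and let $v$ be the projection of $x$ on $W_{\mathcal E^*}$. We show that, with probability $1-o(1)$,
$$|v_0|>\frac\eta{4\zeta}\ge c\sqrt{\epsilon p}.\tag{18}$$

Put $\Gamma(\mathcal E)=\eta^2|\mathcal E|-\mathrm{dist}^2(x,W_{\mathcal E})$. We have $\|x\|^2/p\to1$ in probability and $\Delta\epsilon p/d\to\eta^2$. By (2), with probability $1-o(1)$, every $\mathcal E$ satisfies
$$\frac{s_+^2\big(\|x\|^2-\mathrm{dist}^2(x,W_{\mathcal E})\big)}{\sigma(|\mathcal E|/(2d))^2}=\|x\|^2+\Gamma(\mathcal E)+O(\epsilon)\big(d+\mathrm{dist}^2(x,W_{\mathcal E})\big).$$
Comparison with the empty set shows that $\mathrm{dist}^2(x,W_{\mathcal E})\le Cd$, both for $\mathcal E^*$ and for a maximizer of $\Gamma$. Hence
$$\Gamma(\mathcal E^*)\ge\max\Gamma-C\epsilon d.\tag{19}$$

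To bound $\max\Gamma$ from below, move coordinate $0$ of $x$ to $\eta/\zeta$, and move $x_j$ to $\eta\,\mathrm{sign}(x_j)$ whenever $|x_j|<2\eta$. The resulting point satisfies one equation for each such $j$. Thus
$$\max\Gamma\ge\sum_{j=1}^d\big(\eta^2-(|x_j|-\eta)^2\big)_+-\eta^2/\zeta^2.$$
Each summand has mean at least $\frac83\phi(2\eta)\eta^3>1.042\,\eta^3$, and $\eta^2/\zeta^2=0.1\,d\eta^3$. So $\max\Gamma\ge0.94\,d\eta^3$ with probability $1-o(1)$.

Now suppose that $|\zeta v_0|\le\eta/4$. An index $j$ occurring once in $\mathcal E^*$ contributes at most $\eta^2-(|x_j|-\eta/4)_+^2$ to $\Gamma(\mathcal E^*)$. An index occurring twice contributes $2\eta^2-x_j^2-(x_j'-y)^2$. In all cases the contribution is at most
$$\big(\eta^2-(|x_j|-\eta/4)_+^2\big)_++\eta^2\,\mathbf 1\big(|x_j|\le\sqrt2\eta,\ |x_j'-y|\le\eta\big).$$
For fixed $y$, this has mean at most
$$\tfrac{11}6\phi(0)\eta^3+4\sqrt2\,\phi(0)^2\eta^4<0.822\,\eta^3.$$
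The law of large numbers holds uniformly in $y$, by the Glivenko-Cantelli theorem for rectangles. So, outside an event of probability $o(1)$, our supposition implies $\Gamma(\mathcal E^*)\le0.83\,d\eta^3$. For small $\epsilon_0$ this contradicts (19), which proves (18).

*The eigenvalues.* Using the direction $v/\|v\|$ gives, for every real $y$,
$$N(x+ye_0)\ge N(x)+\frac{yv_0}{\|v\|\,\sigma(|\mathcal E^*|/(2d))}.$$
The left side is even and convex in $y$. Hence, wherever $N$ is differentiable,
$$X_0\,\partial_0N(X)\ge N(X)-N(x)\ge0.$$
By (18), the middle term is at least $c\sqrt\epsilon\,|X_0|$ with probability $1-o(1)$. Also $\|\nabla N\|\le1/s_-$. The outer normal $u(\theta)$ of $A=\{N\le t\}$ therefore satisfies $u_0\theta_0\ge0$ almost surely, and $|u_0|\ge c\sqrt\epsilon$ with probability $1-o(1)$.

The set $A$ has measure $\gamma$ and lies between the balls of radii $ts_-$ and $ts_+$. So (4)–(7) and (9) apply, with $h$ its support function. Take $M=e_0e_0^t-I/p$ in (6). With $\xi=\sqrt p\,\theta$,
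$$\omega-\Omega_{00}=\sqrt2\,E[U\tau_0\xi_0]+o(1)\ge\sqrt2\,E\big[U|u_0||\xi_0|\big]+o(1).$$
For large $p$ we have $P(|\xi_0|\ge1/2)>0.6$. By Chebyshev's inequality for $G$, we have $P(U\ge\phi(z_\gamma)/2)\ge1-C\epsilon$. Thus $\omega-\Omega_{00}\ge c\sqrt\epsilon$ for large $p$.

Finally, $V(N)=c_\alpha\Omega/\gamma$ and $c_\alpha\omega/\gamma\to1$. So the eigenvalue at $e_0$ is at most $1-c\sqrt\epsilon$ for large $p$. Approximating $V(N)$ by $V_{so}(F_H)$ and using Theorem 1(b) completes the proof. $\square$

The idle eigenvalue of $V(N)$ has multiplicity at least $p/2$. By (9) it equals $1+o(1)$, a fact used for Theorem 4.

### Proof of the Remark

For the median and the MAD we have $|m|\le C\epsilon$ and
$$(1-\epsilon)P(|Z-m|\le s)\le\tfrac12\le(1-\epsilon)P(|Z-m|\le s)+\epsilon.$$
This gives the bounds of Lemma 1(a). Weak continuity holds because the distribution functions involved are strictly increasing. Formulas (2) and (8) follow as before.

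Lemma 1(b) was used only in the second half of Lemma 2. So Theorems 1 and 3, the lower bound in Theorem 2, and (11)–(13) remain valid. By (11), $\|\tau\|\le\beta+o(1)$ with probability $1-o(1)$. Then (12) and (13) give
$$\gamma b(H)\le\beta(EU^2)^{1/2}+C\epsilon^2+o(1),$$
and $EU^2\le\phi(z_\gamma)^2+C\sqrt\epsilon$ as in Case 2. $\square$

### Proof of Proposition 1

(a) We use two known facts. The MCD functional exists, and it retains, up to the boundary, an ellipsoid of its own Mahalanobis distance (Cator and Lopuhaä, 2012). At $F$, for any retained fraction, this ellipsoid is a centred ball (Butler et al., 1993).

Fix $p$, and let $H$ be supported outside the centred ball of $F$-measure $\gamma$. The retained part of $F_H$ includes Gaussian mass at least $1/4$, so its covariance has smallest eigenvalue bounded below. Its determinant is at most that obtained from the ball. Its covariance, and hence its mean, is thus bounded uniformly in $H$. The ellipsoid is uniformly bounded too, because $1-\epsilon>1-\alpha$.

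For sufficiently distant $H$ the ellipsoid therefore contains no contamination. Its determinant is at most that of the ball, so it solves the MCD problem at $F$ with fraction $\gamma$. Hence it is the ball.

(b) By Lemma 1 and Theorem 1, and since $\Omega\preceq I$, both choices of $D$ are $C$-Lipschitz and satisfy
$$c\|x\|-C\le D(x)\le C(1+\|x\|).$$
Put $f=\phi(D/c_p)$. Then $Ef(X)\ge c$, and the Gaussian Poincaré inequality gives $\mathrm{Var}f(X)\le C/p$. By Bessel's inequality,
$$\|E[f(X)X]\|+\|E[f(X)(XX^t-I)]\|_F\le C/\sqrt p.$$
The contribution of $H$ to the weighted moments tends to zero uniformly as its support recedes. This proves (b). $\square$

### Proof of Theorem 4

(a) By affine equivariance, $V_{so}(F_H)$ is proportional to $\Sigma^{1/2}S\Sigma^{1/2}$, where $\|S-I\|_F\le C\sqrt\epsilon$ by Theorem 1. This matrix differs from $\Sigma$ by at most $C\sqrt\epsilon\,\lambda_1$ in operator norm. By the theorem of Davis and Kahan (1970), $\sin\vartheta$ is at most twice that norm divided by $\lambda_k-\lambda_{k+1}$.

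(b) In the proof of Theorem 3, let coordinate $k$ play the role of coordinate $0$. Let coordinates $1,\dots,k-1$ and $k+1$ be idle. These $k+1$ coordinate vectors are eigenvectors of $\Sigma^{1/2}V(N)\Sigma^{1/2}$.

The $k$th has eigenvalue at most $(1-c_1\sqrt\epsilon)\lambda_k$, with $c_1$ the constant from that proof. The other $k$ have eigenvalues at least $(1-o(1))\lambda_{k+1}$. If $c=c_1/2$ and $p$ is large, all of these are strictly larger.

As $V_{so}(F_H)$ approaches this matrix, the projection of the $k$th coordinate vector on its first $k$ eigenvectors therefore tends to zero. $\square$
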